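# LEAST SQUARES MODEL AVERAGING AFTER ARBITRARY SCREENING: A SHARP CONDITION FOR OPTIMALITY WITH FEW RERUNS

Claude

*Autonomous unpublished manuscript*

Candidate models are often screened on the same sample that is used to fit and weight them. We ask when asymptotic optimality survives if the screening rule is an arbitrary function of the data. Let $M_n$ be the number of retained models and $\xi_n$ the order of the smallest averaging loss. Let $r_n$ be a known bound on the order of the loss of a pilot estimator ($r_n=n$ always qualifies), and put $\kappa_n=M_nr_n^{1/2}/\xi_n$. For normal errors with known variance, we construct weights that are asymptotically optimal over the whole simplex for every rule if $\kappa_n\to0$. They rerun the rule a number of times that may diverge arbitrarily slowly. Conversely, suppose that $\kappa_n\to\infty$, $2\le M_n=o(\xi_n)$, and $\xi_n\le r_n\le n-2$. Then every method that knows the rule only through at most $\kappa_n^{1/4}$ adaptive reruns fails for some rule and mean. When $r_n$ and $\xi_n$ have the same order, the threshold is the condition $M_n^2/\xi_n\to0$ of Zhang (2021). With a logarithmic loss in the growth condition, the positive result extends to heteroskedastic nonnormal data with bounded means and variances, given sufficiently accurate working densities.

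## 1. INTRODUCTION

A model averaging estimator is asymptotically optimal if the ratio of its loss to that of the best infeasible average tends to one. Hansen (2007) studied this property for Mallows weights with nested models and discrete weights, and Wan, Zhang, and Zou (2010) treated non-nested models and continuous weights. Zhang (2021) proved it under four moments and $M_n^2/\xi_n\to0$, with no restriction on the risk of the worst model. Peng, Li, and Yang (2025) obtained weaker conditions for nested models. For sub-Gaussian errors, Peng (2026) showed that the excess loss is $O_p(M_n)$, so that $M_n/\xi_n\to0$ is enough.

These theorems concern models fixed in advance. Zhang (2021) closes by observing that practitioners keep $M_n$ small by screening, as in Yuan and Yang (2005). A screened model depends on the errors. Its fit is no longer linear in the data, and the Mallows criterion is no longer unbiased.

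There are two main ways to allow for this. One charges for the complexity of the search, as in Baraud, Giraud, and Huet (2014) and Bellec (2016), and the charge can be as large as the oracle loss. The other splits the sample, as in Cui and Yang (2026), and compares the result with an oracle for the fitting subsample. Neither generally gives optimality for the models selected and fitted on the full sample.

We treat that problem with no assumption on the screening rule other than measurability.

1. For normal errors with known variance, explicit weights are asymptotically optimal if $M_n^2r_n/\xi_n^2\to0$ (Theorem 1). The number of regressors, the size of the search, and the loss of the worst model are unrestricted.
2. This rate cannot be improved by any method that learns the rule from few reruns, even if the reruns are chosen adaptively (Theorem 2). For such methods and $r_n\asymp\xi_n$, the square in Zhang's condition is therefore necessary, although it can be removed for fixed models.
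3. A version of the method applies to heteroskedastic nonnormal errors, given bounded means and variances and suitable working densities (Theorem 3).

Several ingredients are borrowed. Splitting a normal vector by added noise is due to Nemirovski (2000). Tian (2020) and Oliveira, Lei, and Tibshirani (2024) use added noise to estimate risk after model search. The fact that a little synthetic data can be hidden in a sample is the sample amplification principle of Axelrod et al. (2024), which Feldman et al. (2026) apply to data-dependent probability estimation. Our potential argument resembles that of Hébert-Johnson et al. (2018). The lower bound uses many random half-spaces, as in Nazarov (2003), and a rotation argument of the kind used by Braverman et al. (2020).

Section 2 sets out the model. Section 3 gives the results for normal errors, and Section 4 treats heteroskedastic errors. Section 5 concludes. The proofs are in the Appendixes.

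## 2. MODELS, SCREENING, AND MODEL AVERAGING

Let $y=\mu+e\in\mathbb R^n$, where the errors are independent with mean zero. The available regressors are nonstochastic. A *screening rule* is a measurable map that assigns to each response vector $z\in\mathbb R^n$ a list of $M_n$ regression matrices of full column rank. Let $P_{(m)}(z)$ be the projection matrix of the $m$th, and put $f_m(z)=P_{(m)}(z)z$. For

$$w\in\mathcal W=\Big\{w\in[0,1]^{M_n}:\sum_mw_m=1\Big\},$$

define

$$\widehat\mu(w)=\sum_{m=1}^{M_n}w_mf_m(y),\qquad L_n(w)=\|\widehat\mu(w)-\mu\|^2,\qquad L_n^*=\inf_{w\in\mathcal W}L_n(w).$$

Thus the oracle uses the realized data and the models actually selected. Limits are taken as $n\to\infty$, and probabilities include any auxiliary randomization.

**Assumption 1.** For a nonrandom sequence $\xi_n$, both $L_n^*/\xi_n$ and $\xi_n/L_n^*$ are $O_p(1)$.

For fixed models satisfying the conditions of Theorem 1 of Zhang (2021), the minimum averaging risk is such a sequence.

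We write $\Pi(\theta,z)$ for the orthogonal projection onto the span of $f_1(z)-\theta,\ldots,f_{M_n}(z)-\theta$.

## 3. HOMOSCEDASTIC NORMAL ERRORS

**Assumption 2.** $e\sim N(0,\sigma^2I_n)$ with $\sigma^2>0$ fixed and known. A known measurable map $h$ and a known sequence $r_n\ge1$ satisfy $\|h(\mu+\sqrt2e)-\mu\|^2=O_p(r_n)$.

Choose an integer $B_n\ge2$, and put $\alpha=B_n^{-2}r_n^{-1/2}$ and $\rho=1-\alpha$. Draw independent $N(0,\sigma^2I_n)$ vectors $\varepsilon^0,\varepsilon^1,\ldots$. The weights are computed as follows.

*Step 1.* Set $y^\pm=y\pm\varepsilon^0$ and compute the pilot $\widetilde\mu=h(y^+)$.

*Step 2.* Starting from $U^0=y^--\widetilde\mu$, generate

$$U^j=\rho U^{j-1}+\{2(1-\rho^2)\}^{1/2}\varepsilon^j,\qquad y^j=(y^++\widetilde\mu+U^j)/2.$$

Note that $y^0=y$.

*Step 3.* Draw $J$ uniformly from $\{0,\ldots,B_n-1\}$ and set $\theta^J=\widetilde\mu$. For $j=J,\ldots,1$, rerun the screening rule on $y^j$ and set

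$$v^j=\widetilde\mu+\frac{U^{j-1}-\rho U^j}{1-\rho^2}-\theta^j,\qquad\theta^{j-1}=\theta^j+\Pi(\theta^j,y^j)v^j.\tag{1}$$

*Step 4.* Let $\widehat w$ minimize $\|\widehat\mu(w)-\theta^0\|^2$ over $\mathcal W$.

Each $y^j$ has almost the same distribution as $y$. Given $y^+$, the noise in $v^j$ is independent of the models selected from $y^j$. Step 3 therefore removes from the pilot the errors that screened models are able to correct. After a random number of corrections, little remains for the models selected from $y$ itself to correct.

**Assumption 3.** $B_n\to\infty$ and $B_n^2\kappa_n\to0$, where $\kappa_n=M_nr_n^{1/2}/\xi_n$.

**THEOREM 1.** *If Assumptions 1–3 hold, then for any sequence of screening rules,*

$$\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}\to1\tag{2}$$

*in probability.*

The proof is in Appendix A.2. A sequence $B_n$ satisfying Assumption 3 exists exactly when $\kappa_n\to0$.

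For the converse, we define a *$Q$-rerun method*. It observes $y$ and the models selected from $y$. It may then apply the rule to at most $Q$ further response vectors and observe the selected models, after which it returns weights. The vectors may be random and may depend on all earlier results. Computation is unrestricted, but the method has no other information about the rule. Steps 1–4 form a $B_n$-rerun method.

**THEOREM 2.** *Let $\sigma^2=1$. Let $M_n\ge2$, $Q_n\ge1$, and $r_n$ be integers with $M_n=o(\xi_n)$ and $\xi_n\le r_n\le n-2$. Suppose that either*

*(a) $M_n\to\infty$, $Q_n\le M_n^{1/3}$, and $\log(2Q_n)=o(\kappa_n)$; or*

*(b) $Q_n\xi_n^2=o(r_n)$.*

*Then, for any sequence of $Q_n$-rerun methods $\widetilde w$, there are screening rules and means for which Assumptions 1 and 2 hold and*

$$\liminf_n\Pr\{L_n(\widetilde w)\ge(1+c)L_n^*\}\ge c,\tag{3}$$

*where $c>0$ is an absolute constant. Under (a), the probability tends to one. The pilot $h$ and the finite pool of regressors do not depend on the method.*

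The proof is in Appendix A.3.

**COROLLARY 1.** *In Theorem 2, conditions (a) and (b) can be replaced by $\kappa_n\to\infty$ and $Q_n\le\kappa_n^{1/4}$, and (3) still holds.*

Indeed, (a) holds along the indices with $M_n\ge\kappa_n^{3/4}$. Along the others, $r_n/\xi_n^2=\kappa_n^2/M_n^2>\kappa_n^{1/2}$, so (b) holds.

### 3.1. Discussion of Assumptions 2 and 3

The pilot $h(z)=z$ always gives $r_n=n$. Any fixed least squares model can also serve, because doubling the error variance at most doubles its risk. The pilot need not be efficient: for bounded $M_n$, its loss may be of any order smaller than $\xi_n^2$.

If $r_n\asymp\xi_n$, then $\kappa_n\to0$ is equivalent to

$$M_n^2/\xi_n\to0,\tag{4}$$

which is Assumption 2 of Zhang (2021). This includes the usual misspecified case $\xi_n\asymp n$. In that case, $o(n^{1/2})$ screened models can be averaged optimally with a slowly diverging number of reruns. If instead $M_n\asymp n^\gamma$ with $1/2<\gamma<1$, Theorem 2(a) shows that even $M_n^{1/3}$ reruns can be insufficient. For the same number of fixed models, Mallows weights remain optimal by Theorem 2 of Peng (2026).

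With four moments, the condition of Wan et al. (2010) is implied by $M_n^2\eta_n/\xi_n^2\to0$, where $\eta_n$ is the largest risk of a candidate. Our condition has the same form, with the loss of one pilot in place of the risk of the worst model.

The proof of Theorem 1 uses only the measurability of the $f_m$. It therefore also covers averages of Lasso fits, trees, or other nonlinear estimators. Table 1 compares the assumptions.

**TABLE 1.** Assumptions for optimality over $\mathcal W$

| | Zhang (2021, Theorem 1) | Peng (2026) | Theorem 1 |
|---|---|---|---|
| Models | Fixed in advance | Fixed in advance | Arbitrarily screened |
| Errors | Four moments | Sub-Gaussian | Normal |
| Weights | Mallows | Mallows | Steps 1–4 |
| Worst model | Unrestricted | Unrestricted | Unrestricted |
| Growth | $M_n^2/\xi_n\to0$ | $M_n/\xi_n\to0$ | $M_n^2r_n/\xi_n^2\to0$ |

## 4. HETEROSKEDASTIC AND NONNORMAL ERRORS

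Let $y_i$ have an unknown density $p_i$ with respect to a $\sigma$-finite measure. Divide the indices into two fixed halves. For each $i$, estimate a working density $q_i$ from the half that does not contain $i$. The split is used only for this purpose, and screening and fitting still use all $n$ observations.

**Assumption 4.** $|\mu_i|\le\bar\mu$ and $\mathbb E(e_i^2)\le\bar\sigma^2$ for all $i$, where $\bar\mu$ and $\bar\sigma^2$ are constants and $\bar\mu$ is known.

**Assumption 5.** For some constant $\bar\lambda$, with probability tending to one, $q_i\le\bar\lambda p_i$ for all $i$. With $\lambda_i=q_i/p_i$, a known $r_n\ge1$, and every $\epsilon>0$,

$$\sum_i\int(\lambda_i-1)^2p_i=O_p(r_n),\qquad\sum_i\int1\{|\lambda_i-1|>\epsilon\}p_i=o_p(\xi_n).$$

Carry out the following separately for each half $I$, with $\alpha$ and $J$ as in Section 3.

Start from $y^0=y$. At step $j$, draw independent Bernoulli$(\alpha)$ variables $s_i^j$ for $i\in I$. Obtain $y^j$ from $y^{j-1}$ by replacing each entry that has $s_i^j=1$ with a fresh draw from $q_i$.

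Let $\theta^J\in\mathbb R^I$ be the vector of means of the $q_i$, clipped to $[-\bar\mu,\bar\mu]$. For $j=J,\ldots,1$, set

$$v_i^j=\alpha^{-1}s_i^j(y_i^{j-1}-\theta_i^j),\qquad\theta^{j-1}=\operatorname{clip}\{\theta^j+\Pi_I(\theta^j,y^j)v^j\}.\tag{5}$$

Here $\Pi_I$ is defined like $\Pi$ from the entries of the $f_m$ that lie in $I$. Stack the two resulting vectors $\theta^0$, and let $\widehat w_{\rm H}$ be given by Step 4.

**THEOREM 3.** *If Assumptions 1 and 3–5 hold and $\log(2+r_n/\xi_n)=o(B_n)$, then for any sequence of screening rules, $L_n(\widehat w_{\rm H})/L_n^*\to1$ in probability.*

The proof is in Appendix A.4. When $r_n=O(\xi_n)$, condition (4) again guarantees that a suitable $B_n$ exists.

### 4.1. Discussion of Assumptions 4 and 5

Only two moments are needed, and the variances need not be bounded below. Assumption 5 holds with $r_n=n$ whenever the ratios $\lambda_i$ converge to one uniformly in probability, at any rate.

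One example is a binary response with probabilities bounded away from zero and one and a uniformly consistent estimate of the mean. Another is a $t$ error with known degrees of freedom above two and unknown scales bounded away from zero and infinity. Its log density has bounded derivatives in location and scale, so uniformly consistent estimates of both suffice. In these examples, $r_n$ may also be the order of the total squared estimation error.

Moment conditions alone are not enough after screening. Let $a_i=\pm1$ with equal probabilities. Independently, let $b_i=-2,0,2$ with probabilities $1/8,3/4,1/8$, and let the pairs be i.i.d. Both variables have mean zero and variance one. The cases $(\mu,e)=(a,b)$ and $(\mu,e)=(b,a)$ produce the same data.

Let model 1 contain a dummy for each observation with $|y_i|=3$, and model 2 a dummy for each of the others. By the law of large numbers, uniformly in $w$,

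$$n^{-1}L_n(w)\to2(w_1-w_1^*)^2+55/128,$$

where $w_1^*=5/16$ in the first case and $11/16$ in the second. Any weight is at least $3/16$ from one of these values. Hence every method has a loss ratio above $1.15$ with probability at least $1/2-o(1)$, for one of the two error laws and some realization of $\mu$. This happens although $M_n=2$ and $\xi_n\asymp n$.

## 5. CONCLUSIONS

For normal errors with known variance, asymptotic optimality is attainable after any screening rule when $M_n^2r_n/\xi_n^2\to0$. In the range of Theorem 2, no method with few reruns can guarantee it when this ratio diverges. With a pilot of the oracle's order, the dividing line is the condition of Zhang (2021).

The lower bound is a worst-case statement, and its examples use a very large pool of regressors and a large mean vector. It does not cover methods that know the formula of the rule or rerun it more often than Theorem 2 allows. Whether such methods can improve the threshold for all rules remains open, as does the boundary case $\kappa_n\asymp1$.

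## APPENDIXES

## A.1. NOTATION AND PRELIMINARY RESULTS

We drop the subscript $n$ and write "w.p.a.1" for "with probability approaching one." The symbols $c$ and $C$ denote positive constants that may change. We write $\mathrm{TV}$ for the total variation distance between the laws of its arguments.

**LEMMA A.1.** *Let $\mathcal A$ be an affine subspace containing $\theta$ and all $f_m(y)$, and let $\mu_{\mathcal A}$ be the projection of $\mu$ onto it. If $w$ minimizes $\|\widehat\mu(w)-\theta\|$ over $\mathcal W$, then*

$$L(w)^{1/2}\le(L^*)^{1/2}+\|\theta-\mu_{\mathcal A}\|.$$

**Proof.** The convex hull of the $f_m(y)$ lies in $\mathcal A$, so $\mu$ and $\mu_{\mathcal A}$ have the same projection onto it. Projection onto a closed convex set does not increase distances. □

**LEMMA A.2.** *Let $y^0,y^1,\ldots$ be a Markov chain in which $(y^j,s^j)$ is generated from $y^{j-1}$ by a fixed kernel. Consider the recursion $\theta^{j-1}=F(\theta^j,y^{j-1},y^j,s^j)$ with a fixed map $F$ and a fixed initial value. Let $\theta^0$ be its output when started at an independent uniform time $J\in\{0,\ldots,B-1\}$. Let $\bar\theta^j$ be its iterates when started at time $B$. For any measurable $H$ with values in $[0,1]$,*

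$$\mathbb EH(\theta^0,y^0)\le\frac1B\sum_{j=1}^B\mathbb EH(\bar\theta^j,y^j)+\max_{j\le B}\mathrm{TV}(y^j,y^0).$$

**Proof.** Given $J=l$, the conditional law of $\theta^0$ given $y^0=z$ equals that of $\bar\theta^{B-l}$ given $y^{B-l}=z$. The two joint laws thus differ by at most $\mathrm{TV}(y^{B-l},y^0)$. Average over $l$. □

We use two standard Gaussian facts (Davidson and Szarek, 2001).

- A 1-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/2)$.
- For $a\ge b$, all singular values of an $a\times b$ standard normal matrix lie within $b^{1/2}+x$ of $a^{1/2}$, except with probability at most $2\exp(-x^2/2)$.

**LEMMA A.3.** *Let $X$ be a $k\times Q$ matrix with independent $N(0,\Sigma)$ columns, where $\|\Sigma\|\le C$, $Q\le k$, and $k\to\infty$. For any 1-Lipschitz $F$,*

$$\sup_{\|\beta\|\le1}|F(X\beta)-\mathbb EF(X\beta)|=O_p\{(Q\log k)^{1/2}\}.$$

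**Proof.** Apply the first fact and a union bound on a $k^{-1/2}$-net of the unit ball with at most $(3k^{1/2})^Q$ points. The error off the net is $O_p(1)$, because $\mathbb E\|X\|=O(k^{1/2})$. □

## A.2. PROOF OF THEOREM 1

The vectors $y^+$ and $y^-$ are independent $N(\mu,2\sigma^2I)$. Condition on $y^+$ and put $\delta=\mu-\widetilde\mu$. By Assumption 2, $B\alpha\|\delta\|=O_p(1/B)$.

The $y^j$ form a homogeneous Markov chain, and $U^j\sim N(\rho^j\delta,2\sigma^2I)$. Therefore

$$\max_{j\le B}\mathrm{TV}(y^j,y^0)\le B\alpha\|\delta\|/\sigma.\tag{A.1}$$

The vector $U^{j-1}-\rho U^j$ is uncorrelated with each $U^l$ for $l\ge j$, and so is independent of all of them. Its mean is $\rho^{j-1}(1-\rho^2)\delta$ and its covariance is $2\sigma^2(1-\rho^2)I$.

Run (1) from time $B$. Conditionally on $U^j,\ldots,U^B$,

$$v^j-(\mu-\bar\theta^j)\sim N\Big(-(1-\rho^{j-1})\delta,\ \frac{2\sigma^2}{1-\rho^2}I\Big).\tag{A.2}$$

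Define

$$D(\theta)=\|\mu-\theta\|^2,\qquad u(\theta,z)=\|\Pi(\theta,z)(\mu-\theta)\|^2,$$

and let $D_j$ and $u_j$ be their values at $(\bar\theta^j,y^j)$. By orthogonality,

$$D_{j-1}=D_j-u_j+\Delta_j,\qquad\Delta_j=\|\Pi(\bar\theta^j,y^j)\{v^j-(\mu-\bar\theta^j)\}\|^2.\tag{A.3}$$

The projection has rank at most $M$ and is determined by $U^j,\ldots,U^B$. Since $1-\rho^2\ge\alpha$, (A.2) gives

$$\mathbb E\Delta_j\le(B\alpha\|\delta\|)^2+2\sigma^2M/\alpha.$$

Let $\phi(x)=x/(x+\xi)$ and

$$H=\phi(D)-\phi(D-u)=\frac{u}{D+\xi}\cdot\frac{\xi}{D-u+\xi}\in[0,1].$$

The function $\phi$ is $\xi^{-1}$-Lipschitz on $[0,\infty)$, so (A.3) implies

$$H(\bar\theta^j,y^j)\le\phi(D_j)-\phi(D_{j-1})+\Delta_j/\xi.$$

Summing over $j$ and applying Lemma A.2 and (A.1), we obtain

$$\mathbb E\{H(\theta^0,y)\mid y^+\}\le\frac1B+\frac{(B\alpha\|\delta\|)^2}{\xi}+2\sigma^2B^2\kappa+\frac{B\alpha\|\delta\|}{\sigma}=o_p(1).$$

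Here we used Assumption 3, which also implies $\xi\to\infty$. Hence $H(\theta^0,y)=o_p(1)$.

At $(\theta^0,y)$, the quantity $D-u$ is the squared distance from $\mu$ to the affine hull of $\theta^0$ and the $f_m(y)$. Thus $D-u\le L^*=O_p(\xi)$. It follows that $u/(D+\xi)=o_p(1)$, and then

$$u=o_p(D-u+\xi)=o_p(\xi).$$

Lemma A.1 gives $L(\widehat w)^{1/2}\le(L^*)^{1/2}+u^{1/2}$. Since $\xi=O_p(L^*)$, (2) follows. □

## A.3. PROOF OF THEOREM 2

**A common reduction.** A prime denotes the first $r$ entries of a vector. We take

$$\mu=(\nu^{\rm T},r^3,\xi^{1/2},0,\ldots,0)^{\rm T},\qquad\nu\in\mathbb R^r.$$

The pilot that keeps the first $r+2$ entries and sets the others to zero satisfies Assumption 2.

Our rules read only the first $r$ entries of their input and produce at most $M$ points in $\mathbb R^r$, repeated if necessary to make $M$. Each point is rounded to a nearest $v\in r^{-1}\mathbb Z^r\cap[-r^2,r^2]^r$. The corresponding model has the single regressor $x=(v^{\rm T},r^3,0,\ldots,0)^{\rm T}$. The *default* output is the point zero.

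Write $\widehat\nu=\widehat\mu(\widetilde w)'$. No model fits entry $r+2$, so

$$L^*\ge\xi,\qquad L(\widetilde w)\ge\xi+\|\widehat\nu-\nu\|^2.\tag{A.4}$$

The least squares fit of $y$ on $x$ differs from $x$ by a vector of norm

$$|x^{\rm T}(y-x)|/\|x\|\le r^{-3}\|v\|\|y'-v\|+|e_{r+1}|.$$

Consequently, if the points produced at $y$ have maximal norm $O_p(r^{3/2})$ and convex hull $\mathcal C$, then

$$L^*\le\xi+\{\operatorname{dist}(\nu,\mathcal C)+O_p(1)\}^2.\tag{A.5}$$

We draw $\nu\sim N(0,r^2I_r)$ and draw the rule at random, jointly independent of $e$. The law of $(y',e')$ is within $r^{-1/2}$ in total variation of the law under which $y'\sim N(0,r^2I_r)$ is independent of $e'$. We work under the latter law, with $\nu=y'-e'$. Where needed, we condition on $y$ and on the method's own randomization, which makes the method deterministic.

**Proof under (a).** Let $\varphi$ and $\bar\Phi$ be the density and upper tail of a standard normal variable $Z$. Set

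$$t=(\xi/M)^{1/2}\to\infty,\qquad N=\lceil M/\{4\bar\Phi(t)\}\rceil,\qquad s=\{A\log(2Q)\}^{-1/2}\le1,$$

where $A$ is a large absolute constant chosen below. By (a), we can choose $\epsilon=\epsilon_n$ with

$$t^2r^{-1/2}+M^{-1/2}=o(\epsilon),\qquad\epsilon=o(s^2).$$

*Step 1: the rule.* Draw independent $g_1,\ldots,g_N\sim N(0,I_r)$. For $z\in\mathbb R^r$, define

$$T_a(z)=t\{r^{-1/2}g_a^{\rm T}(z-\nu)-t\},\qquad\mathcal L(z)=\{a:T_a(z)\ge0\},\qquad\Psi(z)=\sum_a\{T_a(z)-2\}_+,$$

and put $\psi_0=N\mathbb E\{t(Z-t)-2\}_+$.

Call $z$ *accepted* if $1\le|\mathcal L(z)|\le M/2$ and $\Psi(z)\le\psi_0+\epsilon M$. For accepted $z$, let

$$\mathcal F(z)=\nu+\operatorname{span}\{g_a:a\in\mathcal L(z)\}.$$

The rule outputs the points $\bar z\pm2rb_l$. Here $\bar z$ is the projection of $z$ onto $\mathcal F(z)$, and $\{b_l\}$ is an orthonormal basis of its direction space, chosen measurably from that space alone. For other $z$, the rule outputs the default. Thus an accepted run reveals nothing beyond $\mathcal F(z)$.

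*Step 2: behavior at the data.* Put $T_a=T_a(y')$ and $\varrho=\|e'\|/r^{1/2}=1+O_p(r^{-1/2})$, so that $t^2|\varrho-1|=o_p(\epsilon)$. Given $e'$, the $T_a$ are independent with density

$$\tau_\varrho(x)=(t\varrho)^{-1}\varphi\{(t+x/t)/\varrho\}.$$

Since $N\varphi(t)/t\sim M/4$, we have $N\tau_\varrho(x)=(M/4)\exp(-x)\{1+o_p(1)\}$ uniformly on bounded intervals. The same formula and its derivative in $\varrho$ show that, w.p.a.1, for all $x\ge0$,

$$N\tau_\varrho(x)\le CM\exp(-x/2),\qquad N|\tau_\varrho(x)-\tau_1(x)|\le CMt^2|\varrho-1|\exp(-x/3).$$

Let $\mathcal K=\{a:T_a\ge1\}$ and $k=|\mathcal K|$. By Chebyshev's inequality, w.p.a.1, $y'$ is accepted and

$$\begin{gathered}|\Psi(y')-\psi_0|\le\epsilon M,\qquad cM\le k\le M,\\ \sum_{a\in\mathcal K}T_a^2\le CM,\qquad\#\{a:|T_a-2|\le s\}\ge csM.\end{gathered}\tag{A.6}$$

The projection of $y'$ onto $\mathcal F(y')$ is within $\|e'\|\le2r^{1/2}$ of $\nu$, w.p.a.1. Hence $\nu\in\mathcal C$, and (A.5) gives

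$$L^*=\xi+O_p(1).\tag{A.7}$$

Let $G$ have columns $r^{-1/2}g_a$ for $a\in\mathcal K$. The components of these columns along $e'$ have squared sum

$$\sum_{a\in\mathcal K}(t+T_a/t)^2/(\varrho^2r)\le C,$$

because $Mt^2=\xi\le r$. Given $e'$ and the scores, the components of the $g_a$ orthogonal to $e'$ are standard normal. As $k=o(r)$, the singular value bound gives, w.p.a.1,

$$I_k/2\preceq G^{\rm T}G\preceq CI_k.\tag{A.8}$$

Also, for $a\in\mathcal K$,

$$T_a(y'+d)=T_a+t(G^{\rm T}d)_a,\qquad(G^{\rm T}e')_a\ge t.\tag{A.9}$$

*Step 3: perturbations in random directions.* Let $V$ be the column space of $G$. Given all preceding variables, let $\Gamma$ have $Q$ independent columns that are standard normal in $V$, and put $X=G^{\rm T}\Gamma$. Let $\delta=c_1s^4$ for a small absolute constant $c_1$.

We claim that, w.p.a.1, the following hold for all $\beta\in\mathbb R^Q$ and all $S\subset\mathcal K$ with $|S|\le\delta M$.

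(i) If $\sum_{a\in\mathcal K\setminus S}\{T_a+(X\beta)_a-2\}_+\le\Psi(y')+2\epsilon M$, then $\|\beta\|\le s$.

(ii) If $\|\beta\|\le s$, then at most $\delta M/Q$ entries of $X\beta$ exceed one in absolute value.

(iii) At least $cM$ entries of $X\beta$ outside $S$ are nonpositive.

We apply Lemma A.3 with expectations taken over $\Gamma$ only.

For (i), first take $\|\beta\|=s$. Each $(X\beta)_a$ is centered normal with variance at least $s^2/2$. By Jensen's inequality, each summand has mean at least $(T_a-2)_+$. When $|T_a-2|\le s$, the mean exceeds this by at least $s\,\mathbb E(Z/\sqrt2-1)_+$. By (A.6) and Lemma A.3, the sum over $\mathcal K$ is therefore at least

$$\Psi(y')+cs^2M-O_p\{(MQ\log M)^{1/2}\},$$

uniformly on the sphere. The last term is $o_p(s^2M)$, since $Q\le M^{1/3}$ and $s^{-2}=O(\log M)$.

We also have $\|X\|\le CM^{1/2}$ w.p.a.1. By (A.6) and the Cauchy–Schwarz inequality, deleting $S$ removes at most $C\delta^{1/2}M=Cc_1^{1/2}s^2M$. For small $c_1$, the sum in (i) thus exceeds $\Psi(y')+2\epsilon M$ on the sphere. It is convex in $\beta$ and at most $\Psi(y')$ at zero, so it exceeds that level outside the sphere as well.

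For (ii), use $F(x)=\{\sum_a(|x_a|-1/2)_+^2\}^{1/2}$. The count is at most $4F(X\beta)^2$, and (A.8) gives $\mathbb EF(X\beta)^2\le CM\exp(-c/s^2)$. Uniformly in $\beta$, the count is thus at most

$$CM(2Q)^{-cA}+O_p(Q\log M).$$

For sufficiently large $A$, the first term is at most $\delta M/(2Q)$ for all $Q\ge1$. The second is $o_p(\delta M/Q)$, because $Q^2\log^3M=o(M)$.

For (iii), it suffices to consider $\|\beta\|=1$. The function $F(x)=k^{-1/2}\sum_a\min\{1,(-x_a)_+\}$ satisfies $\mathbb EF(X\beta)\ge ck^{1/2}$. By Lemma A.3, a fixed fraction of the entries of $X\beta$ are negative, uniformly in $\beta$. For small $c_1$, at least half of them lie outside $S$.

*Step 4: a hidden rotation.* Let $\omega=(e',g_1,\ldots,g_N)$. Given $\omega$, let $O$ be a uniformly random orthogonal map that fixes $V^\perp$ pointwise.

The law of $O\omega$ is rotation invariant, because that of $\omega$ is and $V$ rotates with $\omega$. Moreover, $O\omega$ lies on the same orbit as $\omega$. Hence the two have the same law. We may therefore condition on $\omega$ and run the method against the state $O\omega$, for which $\nu=y'-Oe'$.

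A rerun at $y'+d$ then has the scores that $\omega$ assigns to $y'+O^{\rm T}d$. If accepted, it reveals the affine subspace $y'+O(W-e')$, where $W$ is the span of the listed $g_a$. At $d=0$ we have $W\supset V$, so the original run reveals nothing about $O$.

We expose $O$ gradually. At each stage, its action is known on $V^\perp$ and on a subspace $E\subset V$, initially $\{0\}$. Conditionally, it is a uniformly random isometry from $V\ominus E$ onto $V\ominus OE$, where $\ominus$ denotes the orthogonal complement within $V$. Let $\{g_a^*\}$ be the basis of $V$ dual to the columns of $G$. The $j$th rerun, at $y'+d$, is handled in two stages.

First, choose a unit vector $u\in V\ominus OE$ such that the projection of $d$ onto $V$ lies in $OE+\operatorname{span}(u)$. Expose $O^{\rm T}u$. It is uniform on the unit sphere of $V\ominus E$, so we may generate it by projecting the $j$th column of $\Gamma$ onto $V\ominus E$ and normalizing. This adds that column to $E$ and determines $O^{\rm T}d$, and hence all scores. If $E=V$, nothing needs to be exposed.

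Second, if the run is accepted, let $S'$ be the set of indices in $\mathcal K$ that are absent from its list. Expose $Og_a^*$ for $a\in S'$, and add these $g_a^*$ to $E$. The space $W$ contains

$$V'=V\ominus\operatorname{span}\{g_a^*:a\in S'\},$$

and $O$ is now known on $(V')^\perp$. This determines $OV'$, and therefore $O(W-e')$.

Every answer is thus a function of what has been exposed. If $S$ is the union of the sets $S'$ so far, then

$$E\subset\operatorname{col}(\Gamma)+\operatorname{span}\{g_a^*:a\in S\}.$$

In particular,

$$\text{for each }x\in E,\ G^{\rm T}x\text{ agrees outside }S\text{ with }X\beta\text{ for some }\beta.\tag{A.10}$$

On the event of Step 3, we show by induction that $|S|\le j\delta M/Q$ after $j$ reruns. By (A.9) and (A.10), the scores of the next run on $\mathcal K\setminus S$ are $T_a+(X\beta)_a$ for some $\beta$. If the run is accepted, (A.6) and (i) give $\|\beta\|\le s$. An index that newly leaves the list has $(X\beta)_a<-1$. By (ii), there are at most $\delta M/Q$ such indices.

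*Step 5: the remaining error.* After the last rerun, let $p$ be the projection of $e'$ onto $V\ominus E$. By (A.9), (A.10), and (iii), at least $cM$ entries of $G^{\rm T}p$ are at least $t$. Then (A.8) gives

$$\|p\|^2\ge cMt^2=c\xi.$$

Condition on $\omega$, $\Gamma$, and all exposures. Both $\widehat\nu$ and $O(e'-p)$ are then fixed, while $Op$ is uniform on a sphere of radius $\|p\|$. This sphere lies in a space of dimension at least $k-Q-\delta M\to\infty$. Therefore

$$\|\widehat\nu-\nu\|^2\ge\{1-o_p(1)\}\|p\|^2.$$

With (A.4) and (A.7), this shows that $L^*/\xi\to1$ in probability and $L(\widetilde w)\ge(1+c)L^*$ w.p.a.1. By Fubini's theorem, both statements hold along some nonrandom sequence of rules and means. □

**Proof under (b).** Choose integers $R$ with $Q/R\to0$ and $R\xi^2/r\to0$. Now let $N=\lceil1/\bar\Phi(\xi^{1/2}/2)\rceil$, and draw independent $g_1,\ldots,g_N\sim N(0,\xi I_r/r)$. For each $S\subset\{1,\ldots,N\}$, put $\nu_S=\nu+\sum_{a\in S}g_a$ and draw an independent uniform variable $U_S$ on $(0,1)$.

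*Step 1: the rule.* Call $S$ a *winner* at $z$ if $\nu_S$ is strictly closer to $z$ than every other $\nu_{S'}$ with $|S'\triangle S|\le2R+2$. At most one winner has $|S|\le R+1$.

If a winner satisfies $|S|\le RU_S$, the rule outputs $\nu_S$ and the point closest to $z$ among $\nu_{S\triangle\{a\}}$, $a\le N$. Ties are broken by $a$. Otherwise it outputs the default.

*Step 2: behavior at the data.* Define

$$\ell_S=(\|e'\|^2-\|y'-\nu_S\|^2)/2,\qquad\gamma_a=g_a^{\rm T}e'-\xi/2.$$

Condition on $e'$ and the $\gamma_a$. Bound $\|\sum_{a\in S}g_a\|^2$ below by its part orthogonal to $e'$. For $|S|=j\le4R+4$ and large $n$, this gives

$$\mathbb E\exp(\ell_S)\le\exp(j\xi/2)(1+j\xi/r)^{-(r-1)/2}\prod_{a\in S}\exp(\gamma_a)\le\prod_{a\in S}2\exp(\gamma_a).\tag{A.11}$$

Given $e'$ alone, the $\gamma_a$ are i.i.d. $N(-\xi/2,\xi\varrho^2)$, and $\xi|\varrho-1|=o_p(1)$. Thus $N$ times their density tends to $\exp(-x/2)/2$. Moreover, w.p.a.1, it is at most $C\exp(-2x/3)$ for $x\le0$ and at most $C\exp(-x/3)$ for $x\ge0$.

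The $\gamma_a$ therefore converge to a Poisson process with intensity $\exp(-x/2)/2$. Those below $-x$ contribute at most $C\exp(-x/3)$ in conditional mean to $Y=\sum_a\exp(\gamma_a)$. In particular, $Y=O_p(1)$.

Let $S^*$ maximize $\ell_S$ over $|S|\le4R+4$, so that $\ell_{S^*}\ge0$. By (A.11), the conditional probability of $|S^*|\ge j$ is at most $\sum_{i\ge j}(2Y)^i/i!$. Hence $|S^*|=O_p(1)$, and w.p.a.1 the rule outputs $\nu_{S^*}$. Since $\log N=O(\xi)=o(r)$, we have $\max_a\|g_a\|^2\le2\xi$ w.p.a.1. By (A.4) and (A.5),

$$\xi\le L^*=O_p(\xi).\tag{A.12}$$

Let $\mathcal E_b$ be the event that $|\ell_{\{b\}}|\le1$, that $\|g_b\|^2\ge\xi/2$, and that $\nu$ and $\nu_{\{b\}}$ are the two points closest to $y'$ among those with $|S\setminus\{b\}|\le2R+2$. These events are disjoint.

Fix a small $c_2>0$. By the Poisson limit and the bound on the lower tail, with probability bounded away from zero there is a $b$ with

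$$|\gamma_b|\le1/2,\qquad\sum_{a\ne b}\exp(\gamma_a)\le c_2.$$

For this $b$, $\|g_b\|^2=\xi+O_p(\xi r^{-1/2}+\xi^2/r)=\xi+o_p(1)$, so $\ell_{\{b\}}=\gamma_b+o_p(1)$. By (A.11), the sum of $\exp(\ell_S)$ over the competing sets has conditional mean at most $C\{\exp(2c_2)-1\}$. Markov's inequality now gives $\Pr(\cup_b\mathcal E_b)\ge c$.

*Step 3: exchanging the two points.* On $\mathcal E_b$, keep $y$ fixed and make the change

$$(e',\,g_b,\,\{U_S\})\mapsto(e'-g_b,\,-g_b,\,\{U_{S\triangle\{b\}}\}).$$

This is a volume-preserving involution of $\mathcal E_b$. It multiplies the density by $\exp(\ell_{\{b\}})\in[1/3,3]$. It replaces $\nu$ by $\nu+g_b$, but preserves the points $\nu_S$, their adjacency, and their uniform variables.

An answer can change only if, for the unique winner with $|S|\le R+1$, the number $RU_S$ falls between $|S|$ and $|S\triangle\{b\}|$. Each run inspects at most one $U_S$. The probability that this ever happens is thus at most $(Q+1)/R\to0$.

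Outside that event, the rule outputs both $\nu$ and $\nu+g_b$ at the data, so $L^*=\xi+O_p(1)$. The estimate $\widehat\nu$ is the same in the two states, and its squared error is at least $\|g_b\|^2/4\ge\xi/8$ in one of them. This error therefore occurs with probability at least $\Pr(\cup_b\mathcal E_b)/4-o(1)$. By (A.4), (3) holds for the random rule and mean.

It remains to choose nonrandom instances. Suppose that the event in (3) has probability at least $c_3>0$. Instances whose conditional probability is at least $c_3/2$ then have mass at least $c_3/2$. By (A.12), choose $K_j$ with $\Pr(L^*>K_j\xi)\le c_34^{-j-1}$ for all large $n$ and all $j\ge1$.

By Markov's inequality, instances whose conditional probability of $L^*>K_j\xi$ exceeds $2^{-j}$ for some $j$ have mass at most $c_3/4$. Choosing an instance in the first set and outside the second for each $n$ gives both Assumption 1 and (3). □

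## A.4. PROOF OF THEOREM 3

Fix a half $I$ and condition on the other half. Work on the event that $q_i\le\bar\lambda p_i$ for all $i\in I$, where $\bar\lambda\ge1$. Let $\widetilde\mu_i$ be the mean of $q_i$, and put

$$\chi^2=\sum_{i\in I}\int(\lambda_i-1)^2p_i,\qquad b(\epsilon)=\sum_{i\in I}\int1\{|\lambda_i-1|>\epsilon\}p_i.$$

The Cauchy–Schwarz inequality gives $\sum_{i\in I}(\widetilde\mu_i-\mu_i)^2\le\bar\sigma^2\chi^2$.

The entries of $y^j$ in $I$ are independent, with densities $p_i^j=\rho^jp_i+(1-\rho^j)q_i$. Their total Kullback–Leibler divergence from the $p_i$ is at most $(B\alpha)^2\chi^2$. By Pinsker's inequality,

$$\max_{j\le B}\mathrm{TV}(y^j,y^0)\le B\alpha\chi=o_p(1).\tag{A.13}$$

Run (5) from time $B$, and let $\mathcal G_j$ be generated by $y^j$ and all later steps of the chain. Given $\mathcal G_j$, the pairs $(s_i^j,y_i^{j-1})$ are independent across $i$. By Bayes' formula,

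$$\Pr(s_i^j=1\mid\mathcal G_j)=\alpha\pi_i,\qquad\pi_i=q_i(y_i^j)/p_i^j(y_i^j).$$

The number $\pi_i$ lies between one and $\lambda_i(y_i^j)$. Given also $s_i^j=1$, the variable $y_i^{j-1}$ has density $p_i^{j-1}\le\bar\lambda p_i$. Since $|\bar\theta_i^j|\le\bar\mu$,

$$\mathbb E(v_i^j\mid\mathcal G_j)=\pi_i\{\mu_i-\bar\theta_i^j+(1-\rho^{j-1})(\widetilde\mu_i-\mu_i)\},\qquad\operatorname{var}(v_i^j\mid\mathcal G_j)\le C/\alpha.\tag{A.14}$$

Define $D_j$, $u_j$, and $\Delta_j$ as in Appendix A.2, using only the entries in $I$. Clipping cannot increase the distance to $\mu$. Hence $D_{j-1}\le D_j-u_j+\Delta_j$ and $D_B\le\bar\sigma^2\chi^2$.

Split the bias in (A.14) according to whether $|\lambda_i(y_i^j)-1|\le\epsilon$. This gives

$$\mathbb E(\Delta_j\mid\mathcal G_j)\le2\epsilon^2D_j+C\big[\#\{i\in I:|\lambda_i(y_i^j)-1|>\epsilon\}+(B\alpha\chi)^2+M/\alpha\big].$$

The count has mean at most $\bar\lambda b(\epsilon)$. By concavity of the logarithm,

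$$\frac{u_j}{D_j+\xi}\le\log(D_j+\xi)-\log(D_{j-1}+\xi)+\frac{\Delta_j}{D_j+\xi}.$$

Sum over $j$, and apply Lemma A.2 with $H=u/(D+\xi)$ and (A.13). At $(\theta^0,y)$, we obtain

$$\mathbb E\frac{u}{D+\xi}\le\frac{\log(1+\bar\sigma^2\chi^2/\xi)}{B}+2\epsilon^2+C\,\frac{b(\epsilon)+(B\alpha\chi)^2}{\xi}+CB^2\kappa+B\alpha\chi=2\epsilon^2+o_p(1).$$

As $\epsilon$ is arbitrary, $u/(D+\xi)=o_p(1)$. Again $D-u\le L^*=O_p(\xi)$, so $u=o_p(\xi)$.

This holds for each half. Let $\mathcal A$ be the product, over the two halves, of the affine hulls of $\theta^0$ and the restricted fits. It contains the stacked vector $\theta^0$ and every $f_m(y)$. Moreover, $\|\theta^0-\mu_{\mathcal A}\|^2$ is the sum of the two values of $u$. Lemma A.1 and Assumption 1 complete the proof. □
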